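# Blocking Hides the Spread: Inapproximability of Adaptive Influence Blocking with Outbreak Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive Influence Blocking (AIB) asks for a policy that watches a negative influence spread under the Linear Threshold model and immunizes nodes round by round, so as to save as many nodes as possible. The objective is submodular in every realization, and the one-shot problem has constant-factor approximations. Constant factors have also been claimed for adaptive policies. However, a policy that watches the actual outbreak loses information whenever it blocks, because the prevented infections are never observed.**

We prove that this loss rules out constant factors. Unless NP ⊆ BPP, for every fixed ε > 0, no polynomial-time policy that observes only the actual outbreak approximates AIB within $(\log n)^{1/2-\varepsilon}$ on $n$-node networks. The bound holds for total and per-round budgets, for temporary and permanent immunization, and on acyclic networks with one seed and uniform weights. By contrast, if the unblocked spread remains visible, greedy selection achieves essentially half of the optimum for temporary immunization with per-round budgets. We also show unconditionally that, for temporary immunization with a total budget, seeing the unblocked spread can raise the optimum by a factor $n^{\Omega(1)}$.

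***Keywords*—influence blocking; adaptive policy; linear threshold model; hardness of approximation**

## I. Introduction

Immunizing a limited number of nodes is a basic way to contain an epidemic, a rumor or a computer virus. Under the Linear Threshold (LT) model [2], the number of saved nodes is submodular in the immunized set [3]. The best one-shot intervention can therefore be approximated within a constant factor.

Shi et al. [1] argued that the budget should instead be spent as the outbreak unfolds, and introduced Adaptive Influence Blocking (AIB). They proposed the k-R policy for a budget of $k$ nodes per round and the α-T policy for a total budget, and stated constant guarantees for both. Their analysis relies on adaptive submodularity, which fails for this problem (Section IV-C). This leaves their central question unanswered: *can an efficient policy that watches the outbreak come within a constant factor of the best such policy?*

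There are reasons to expect that it can. Each realization gives a coverage function, the random choices at different nodes are independent, and the posterior is easy to compute. We show that the answer is nevertheless no, unless NP ⊆ BPP.

A small example shows the obstacle. Take many *ports* and $d$ *outputs*, where each output can be infected only through one secret, uniformly random port. Suppose an early wave infects every port but one, and infects no output. Then all $d$ outputs depend on the remaining port, and one immunization protects all of them from a later wave. Now suppose that part of the early wave was blocked upstream. Many ports stay uninfected, and the policy cannot tell which of them matters. The upstream immunization has destroyed the evidence that the downstream one needed.

We amplify this effect until protecting one region of a network makes $d$ equally valuable regions expensive to protect. Choosing which regions to protect then becomes a maximum independent set problem.

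Our contributions are as follows. (1) We prove that AIB cannot be approximated within $(\log n)^{1/2-\varepsilon}$ in polynomial time when only the actual outbreak is observed, unless NP ⊆ BPP. This covers both budget settings of [1] and both temporary and permanent immunization. (2) For temporary immunization with a total budget, we prove a polynomial gap between observing the actual outbreak and observing the unblocked spread. (3) We explain what these results imply for the guarantees stated in [1].

The proofs are collected in the appendix.

## II. Related Works

One line of work selects all blockers in advance. Under the LT model, submodularity [3] gives a ratio of $1-1/e-\varepsilon$, also under matroid constraints [4]. Under the Independent Cascade model the objective is not submodular, and heuristics or data-dependent guarantees are used [5], [6]. The related problem of LT influence maximization is APX-hard [14], even on acyclic networks [15].

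A second line studies sequential protection. The firefighter problem is NP-hard to approximate within $n^{1-\varepsilon}$ on general graphs [7], where a node is saved only if all routes to it are cut. On trees the objective is a coverage function, greedy achieves $1/2$ [8], and there is an approximation scheme [9]. An LT outbreak always travels along a forest, so the hardness in [7] does not apply to it. Tennenholtz et al. [10] study a stochastic firefighter problem, and Hoffmann and Caramanis [11] study the cost of noisy observations in curing epidemics. In our setting observations are exact, and information is lost through the policy's own actions.

A third line concerns adaptive submodular optimization. Golovin and Krause [12] prove greedy guarantees under adaptive submodularity. They also prove polynomial hardness without it, using specially constructed priors. Adaptive influence maximization with myopic feedback in the Independent Cascade model lacks adaptive submodularity but still has a constant-factor approximation [13]. To our knowledge, no superconstant hardness was known for maximizing the number of nodes saved by immunization in the LT model.

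Our reduction starts from bounded-degree independent set [16], [17] and lets the degree grow by the randomized graph products of Berman and Schnitger [18]. Hardness for growing degrees, and reductions whose size is exponential in the degree, appear in work of Chalermsook et al. [19] on pricing. The new ingredient is the diffusion network of Section V.

## III. Preliminaries

### A. Linear Threshold Model and Live-Edge Graph

Let $G=(V,E)$ be a directed network with $n$ nodes, a seed set $S$, and weights satisfying $\sum_u p_{uz}\le1$ for each node $z$. We use the live-edge form of the LT model [2]. Each non-seed node $z$ independently chooses $u$ as its *parent* with probability $p_{uz}$, and has no parent with the remaining probability. If following parents from $z$ leads to a seed, the resulting path is the *live path* of $z$, and its length is the *depth* of $z$. The weights are *uniform* if $p_{uz}=1/\mathrm{indeg}(z)$ on every edge.

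### B. Independent Sets

Write $\mathrm{ind}(H)$ for the independence number of a graph $H$. If $H$ has $m$ vertices and maximum degree at most $d$, then $\mathrm{ind}(H)\ge m/(d+1)$. We use the following consequence of [16]; see also [17].

***Fact** 1: For every $\theta>0$ and every sufficiently large constant $\Delta$, a randomized polynomial-time reduction maps a SAT formula to a graph $H_0$ of maximum degree at most $\Delta$ and an integer $A_0$. With probability at least $2/3$, we have $\mathrm{ind}(H_0)\ge A_0$ if the formula is satisfiable, and $\mathrm{ind}(H_0)\le A_0/\Delta^{1-\theta}$ otherwise.*

## IV. Adaptive Influence Blocking and Its Feedback

### A. Problem Definition

The seeds are infected in round 0. A node is *exposed* in round $t$ if its parent was infected in round $t-1$. It then becomes infected unless it is protected in round $t$.

Before round $t$, a policy may select *Imm-pairs* $(z,t)$. Under *temporary* immunization, as in [1], this protects $z$ in round $t$. Under *permanent* immunization it protects $z$ from round $t$ on. A node is *saved* if it has a live path but is never infected. Let $f(\pi)$ be the expected number of nodes saved by a policy $\pi$.

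***Definition** 1 (AIB): Maximize $f(\pi)$ under one of two constraints. A total budget allows at most $K$ pairs in every run. A k-R budget allows at most $k$ pairs in each of the rounds $1,\dots,T$, and none later.*

We distinguish three kinds of feedback after round $t$.

1. *Status feedback* reveals the nodes infected in round $t$.
2. *Outbreak feedback* reveals the nodes exposed in round $t$ and their parents. The policy thus learns who infected whom and which protections stopped an infection.
3. *Counterfactual feedback* reveals all nodes of depth $t$ and their parents, including nodes that the outbreak never reached because of earlier blocking.

The corresponding optima satisfy $\mathrm{OPT}^{st}\le\mathrm{OPT}^{ob}\le\mathrm{OPT}^{cf}$. A *polynomial-time policy* is a possibly randomized algorithm that receives the instance and computes each round's selections in polynomial time.

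### B. Main Results

***Theorem** 1: Fix $\varepsilon\in(0,1/2)$, either kind of budget, and either kind of immunization. Unless NP ⊆ BPP, no polynomial-time policy $\pi$ with outbreak feedback satisfies*

$$f(\pi)\ \ge\ \frac{\mathrm{OPT}^{st}}{(\log n)^{1/2-\varepsilon}}$$

*on all sufficiently large instances. This holds even for acyclic networks with one seed and uniform weights.*

The policy in Theorem 1 has more information than its benchmark, so the theorem applies to status feedback and to outbreak feedback alike. Moderate overspending does not help either.

***Corollary** 1: Fix $a,b\ge0$ with $a+b<1/2$. Unless NP ⊆ BPP, no polynomial-time policy with outbreak feedback always achieves $\mathrm{OPT}^{st}/(\log n)^{a}$ for total budget $K$, even if it may select $K(\log n)^{b}$ pairs in expectation.*

Counterfactual feedback does not depend on the policy's actions, and this changes the problem. The classical greedy argument [8], [20] gives the following bound, which we include for comparison.

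***Proposition** 1: For temporary immunization with a k-R budget and counterfactual feedback, a greedy policy achieves $f(\pi)\ge\frac12\mathrm{OPT}^{cf}-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

The two models also differ in what can be achieved with unlimited computation.

***Theorem** 2: There is a constant $c>0$ such that, for temporary immunization with a total budget, arbitrarily large instances satisfy $\mathrm{OPT}^{cf}\ge n^{c}\,\mathrm{OPT}^{ob}>0$.*

### C. Relation to the Guarantees in [1]

Let a seed point to $a_1,\dots,a_r$ with weight $1/r$ each. Let $a_i$ point to $b_i$, and let $b_i$ point to $r$ private leaves, all with weight 1. The expected gain of $(b_1,2)$ is initially $(r+1)/r$, and it rises to $r+1$ once $a_1$ is seen to be infected. Hence the adaptive submodularity asserted in [1, Lemma 1] fails under every kind of feedback.

Now let $K=1$. The α-T policy [1, Algorithm 2] spends its pair in round 1 and saves at most $(r+2)/r$ nodes in expectation. Waiting one round saves at least $(1-1/e)(r+1)$. So the constant ratio in [1, Theorem 2] fails for every fixed $\alpha<1$.

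The k-R guarantee [1, Theorem 1] depends on how feedback is understood. The motivating discussion in [1] concerns the actual outbreak, while its formal definition can also be read as counterfactual feedback. Under the counterfactual reading, Proposition 1 recovers a constant ratio. Under the outbreak reading, Theorem 1 excludes one for every efficient policy, unless NP ⊆ BPP.

## V. The Reduction

### A. The Network

Let $H$ be a graph on $\{1,\dots,m\}$ with maximum degree at most $d$, where $d$ exceeds a sufficiently large absolute constant. Set

$$\eta=\frac1{16d},\qquad q=16d^2\lceil\ln d\rceil,\qquad a_+=\eta\Big(1-\frac1{4d}\Big),\qquad a_-=\eta\Big(1-\frac3{4d}\Big),$$

$$p_0=a_+^{\,q}\,q^{-d},\qquad L=\lceil2/p_0\rceil,\qquad w=dL^3,\qquad D=8Lm.$$

Note that $L\ge(16d)^q$ and $\log L=O(d^2\log^2d)$.

The network $G(H)$ has one seed $s$, uniform weights, and one *stage* for each vertex $v$ of $H$. Stage $v$ consists of the following parts.

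*1) Pools and cells:* There are pools $P_0,\dots,P_L$ of $w$ nodes each. The nodes of $P_0$ are *entries*, and those of $P_L$ are *exits*. For $1\le\ell\le L$, layer $\ell$ has $L^3$ *cells*. Each cell has $q$ private *ports* and $d$ *outputs*, and the outputs of these cells partition $P_\ell$. Every node of $P_{\ell-1}$ points to every port of layer $\ell$. Every port points to all outputs of its cell.

*2) Lines:* A *line* is a directed path with private interior nodes. Each entry is the endpoint of $16d^2$ lines, of which $d$ are *signal lines* and the rest are *late lines*.

- For each neighbor $u<v$ of $v$ in $H$, one signal line of the $i$-th entry starts at the $i$-th exit of stage $u$. It has length $(v-u)D$.
- The other signal lines start at $s$ and have length $vD$.
- The late lines start at $s$ and have length $\tau_v=vD+5Lv$.

*3) Leaves:* Each exit points to $R$ private leaves, where $R$ is at least the total number of non-leaf nodes in the network.

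The network is acyclic, and every node has a live path. With the smallest allowed $R$, its size is polynomial in $m$ and $L$.

### B. Lit Nodes

A pool node or port of stage $v$ is *early* if its live path uses a signal line of stage $v$, and *late* otherwise. Each such node is early with probability $\eta$.

***Lemma** 1: Pool nodes, ports and leaves of stage $v$ have depths in $[vD,(v+1)D)$. Early nodes have depth less than $\tau_v$. A late node of $P_\ell$ has depth $\tau_v+2\ell$, and a late port of layer $\ell$ has depth $\tau_v+2\ell-1$.*

Fix a policy with outbreak feedback. Let $x_v$ be the fraction of exits of stage $v$ that are never infected, and put

$$h_v=\sum_{u<v,\ uv\in E(H)}x_u .$$

A signal line is *open* if its starting node is infected. An early node is *lit* if the signal line that it uses in its own stage is open. All other pool nodes and ports are *unlit*. Let $\lambda_\ell$ be the fraction of lit nodes in pool $P_\ell$ of stage $v$.

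Let $\mathcal F_v$ be generated by the policy's random bits and the parents in stages $1,\dots,v-1$. By Lemma 1, $\mathcal F_v$ determines the run before round $vD$. It therefore determines $h_v$ and the open lines of stage $v$, and it is independent of the parents in stage $v$.

***Lemma** 2: Condition on $\mathcal F_v$.*

*(a) With probability at least $1-1/L$, every $\ell$ satisfies $|\lambda_\ell-\eta(1-h_v/d)|\le\eta/(8d)$. The same statement holds for the fractions of early nodes, with $h_v$ replaced by 0.*

*(b) Given also the lit set, the parents in stage $v$ are independent. Each unlit port or output chooses uniformly among its unlit in-neighbors.*

### C. Protecting an Independent Set

Call a cell *solved* if exactly one of its ports is unlit and all its outputs are unlit. This is the situation described in the introduction. Solved cells are rare, but the stage is long enough that a typical live path meets one, provided that almost all signal lines are open.

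***Lemma** 3: For every independent set $I$ of $H$, some policy $\pi_I$ with status feedback has $f(\pi_I)\ge Rw|I|/7$ under either kind of immunization. It selects at most $k_t$ pairs in round $t$, where the numbers $k_t$ are fixed in advance, vanish for $t\ge(m+1)D$, and sum to $|I|w/d$.*

### D. Bounding Every Policy

If $h_v>1$, then more than a $1/d$ fraction of the signal lines of stage $v$ are closed. A cell is informative only if nearly all of its $q$ ports are lit, so this small loss makes informative cells negligible. Each remaining immunization saves at most two late exits in expectation. The stages with $h_v\le1$, in turn, behave like an independent set.

***Lemma** 4: Let $\pi$ be any policy with outbreak feedback on $G(H)$, under either kind of immunization. If $N$ is the number of pairs it selects, then*

$$f(\pi)\le R\big(7w\cdot\mathrm{ind}(H)+3\,\mathbb E[N]\big).$$

### E. Choosing the Degree

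The network has polynomial size as long as $d^2\log^2d$ is at most logarithmic in the input size. We use the following form of independent set hardness in this range.

***Lemma** 5: Fix $\theta\in(0,1/6)$. A randomized polynomial-time reduction maps each sufficiently large formula $\psi$ to a positive integer $A$ and a graph $H$ of maximum degree at most $d$, where $d=\Theta((\log|\psi|)^{1/2-\theta})$. With probability at least $0.65$, we have $\mathrm{ind}(H)\ge A$ if $\psi$ is satisfiable, and $\mathrm{ind}(H)\le A/d^{1-3\theta}$ otherwise.*

With budget $K=Aw/d$, Lemmas 3–5 give a gap of order $d^{1-3\theta}$. The k-R case follows by running time-shifted copies of the network.

## VI. Conclusion and Future Work

Immunization removes observations as well as infections. Unless NP ⊆ BPP, this prevents constant-factor approximation of AIB when only the actual outbreak is seen, even though every realization is submodular.

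Our results are asymptotic worst-case bounds, and we do not prove a matching algorithm. The main open question is whether outbreak feedback admits a polylogarithmic approximation. The hard networks also have long paths and in-weights that sum to 1. It would be useful to know whether constant factors become possible when these sums are bounded away from 1.

## References

[1] Q. Shi, C. Wang, D. Ye, J. Chen, Y. Feng, and C. Chen, "Adaptive influence blocking: Minimizing the negative spread by observation-based policies," in *ICDE*, 2019.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *KDD*, 2003.

[3] E. B. Khalil, B. Dilkina, and L. Song, "Scalable diffusion-aware optimization of network topology," in *KDD*, 2014.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

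[5] J. Xie, F. Zhang, K. Wang, X. Lin, and W. Zhang, "Minimizing the influence of misinformation via vertex blocking," in *ICDE*, 2023.

[6] J. Wang et al., "Efficient influence minimization via node blocking," arXiv:2405.12871, 2024.

[7] E. Anshelevich, D. Chakrabarty, A. Hate, and C. Swamy, "Approximability of the firefighter problem," *Algorithmica*, vol. 62, 2012.

[8] B. Hartnell and Q. Li, "Firefighting on trees: How bad is the greedy algorithm?" *Congr. Numer.*, vol. 145, 2000.

[9] D. Adjiashvili, A. Baggio, and R. Zenklusen, "Firefighting on trees beyond integrality gaps," in *SODA*, 2017.

[10] G. Tennenholtz, C. Caramanis, and S. Mannor, "The stochastic firefighter problem," arXiv:1711.08237, 2017.

[11] J. Hoffmann and C. Caramanis, "The cost of uncertainty in curing epidemics," arXiv:1711.00167, 2017.

[12] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," *JAIR*, vol. 42, 2011.

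[13] B. Peng and W. Chen, "Adaptive influence maximization with myopic feedback," in *NeurIPS*, 2019.

[14] G. Schoenebeck and B. Tao, "Influence maximization on undirected graphs: Towards closing the (1−1/e) gap," in *EC*, 2019.

[15] P. Liu and B. Tao, "Algorithms and complexity of influence maximization on directed acyclic graphs," arXiv:2606.00585, 2026.

[16] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *STOC*, 2001.

[17] S. O. Chan, "Approximation resistance from pairwise-independent subgroups," *J. ACM*, vol. 63, 2016.

[18] P. Berman and G. Schnitger, "On the complexity of approximating the independent set problem," *Inf. Comput.*, vol. 96, 1992.

[19] P. Chalermsook, B. Laekhanukit, and D. Nanongkai, "Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses," in *FOCS*, 2013.

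[20] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, vol. 8, 1978.

## Appendix: Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

*Proof:* We show by induction that the entries of stage $v$ have depths in $[vD,\tau_v]$. Lines from the seed give depth $vD$ or $\tau_v$. A signal line from stage $u<v$ gives depth at least $vD$ and at most

$$\tau_u+2L+(v-u)D\le\tau_v-3L .$$

Crossing the stage adds $2L$, so early nodes have depth at most $\tau_v-L$. The late depths follow directly from the construction. Finally, $\tau_v+2L+1<(v+1)D$. ∎

### B. Proof of Lemma 2

*Proof:* (a) Given $\mathcal F_v$, the entries are lit independently. The average number of open lines per entry is $d-h_v$, so $\lambda_0$ has mean $\eta(1-h_v/d)$ and variance at most $1/w$.

Given also the parents up to $P_{\ell-1}$, the $L^3$ cells of layer $\ell$ are independent, and each output is lit with probability $\lambda_{\ell-1}$. Hence $(\lambda_\ell)$ is a martingale whose increments have variance at most $L^{-3}$. Its total variance is at most $(L+1)/L^3\le2/L^2$. By Doob's maximal inequality, the failure probability is at most

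$$\frac2{L^2}\Big(\frac{8d}\eta\Big)^2=\frac{2^{15}d^4}{L^2}\le\frac1L .$$

For early nodes, apply the same argument with all signal lines treated as open.

(b) The lit set equals a given set $\Lambda$ exactly when two conditions hold. Each entry chooses an open signal line if and only if it belongs to $\Lambda$. Each port or output chooses a parent in $\Lambda$ if and only if it belongs to $\Lambda$. These are separate constraints on independent uniform choices. ∎

### C. Proof of Lemma 3

*Proof:* The policy acts only in the stages $v\in I$, and in each of them it waits until the end of round $\tau_v-1$. By Lemma 1, the infected pool nodes and ports are then exactly the lit ones. In each layer $\ell$ it chooses the first $L^2$ solved cells, or all of them if there are fewer. It selects their unlit ports for round $\tau_v+2\ell-1$. This schedule allows $L^3=w/d$ pairs per stage, as required.

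Fix $v\in I$. No neighbor $u$ of $v$ is in $I$, so all late exits of stage $u$ are infected. By Lemma 2(a), $x_u\le2\eta$ except with probability $1/L$. Thus $h_v/d\le2\eta=1/(8d)$ except with probability $d/L$. Applying Lemma 2(a) to stage $v$, we get

$$a_+\le\lambda_\ell\le1/2\quad\text{for all }\ell,\tag{1}$$

except with probability $(d+1)/L$.

Condition on $\mathcal F_v$ and the parents up to $P_{\ell-1}$, and suppose that $\lambda=\lambda_{\ell-1}\in[a_+,1/2]$. The cells of layer $\ell$ are solved independently, each with probability

$$q(1-\lambda)\lambda^{q-1}q^{-d}\ge p_0 .$$

The number of solved cells is binomial with mean at least $2L^2$. By Chebyshev's inequality, it is below $L^2$ with probability at most $2/L^2$. So with probability at least $1-(d+3)/L\ge1/2$, (1) holds and every layer has $L^2$ chosen cells.

Condition on $\mathcal F_v$ and on a lit set with these properties, and pick a uniformly random unlit exit. By Lemma 2(b), its live path visits independent, uniformly random unlit nodes of $P_L,\dots,P_1$. Each of these pools contains $dL^2=w/L$ outputs of chosen cells, all unlit. The path therefore meets one with probability at least $1-(1-1/L)^L\ge1-1/e$.

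In that case the path passes through a selected port. If the exit is late, this port is protected in the only round in which it could be exposed. If the exit is early, its signal line is closed. Either way, the exit is never infected. At least half of the exits are unlit, so

$$\mathbb E[x_v]\ge\tfrac12\cdot\tfrac12\,(1-1/e)>\tfrac17 .$$

Each saved exit saves $R$ leaves. Summing over $v\in I$ proves the lemma. ∎

### D. Proof of Lemma 4

*Proof:* Call stage $v$ *clear* if $h_v\le1$, and *dark* otherwise.

*Step 1: Clear stages.* Fix any run. Mark each clear vertex $v$ independently with probability $x_v/2$, and keep it if no neighbor $u<v$ is marked. The kept vertices form an independent set. A clear vertex is kept with probability at least $(x_v/2)(1-h_v/2)\ge x_v/4$. Hence, in every run,

$$\sum_{v\text{ clear}}x_v\le4\,\mathrm{ind}(H).\tag{2}$$

For Steps 2–4, fix $v$ and condition on an outcome of $\mathcal F_v$ in which $v$ is dark. Let $\mathcal G$ be the event that $\lambda_\ell\le a_-$ for all $\ell$. By Lemma 2(a), $\Pr[\mathcal G]\ge1-1/L$.

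*Step 2: Informative cells are rarely met.* Call a cell *thin* if it has fewer than $d$ unlit ports. For any fixed cell of layer $\ell$,

$$\Pr[\text{the cell is thin and }\lambda_{\ell-1}\le a_-]\le\binom qd a_-^{\,q-d}.$$

Fix an exit $y$. The cell of layer $\ell$ on its live path is determined by the parents in later layers. These parents are independent of $\lambda_{\ell-1}$ and of which cells of layer $\ell$ are thin. We have $L\le3/p_0$ and $a_-/a_+\le1-1/(2d)$. So the probability that $\mathcal G$ holds and the live path of $y$ meets a thin cell of stage $v$ is at most

$$Lq^da_-^{\,q-d}\le3\Big(\frac{q^2}{a_-}\Big)^d\Big(\frac{a_-}{a_+}\Big)^q\le3d^{6d}e^{-q/(2d)}\le3d^{-2d}\le\frac1d .\tag{3}$$

Here we used $q^2/a_-\le d^6$, which holds for large $d$.

*Step 3: What the policy knows.* Give level $2\ell$ to $P_\ell$, level $2\ell-1$ to the ports of layer $\ell$, and level 0 to the interior nodes of late lines. For such a node $z$, let $t(z)$ be the round in which an infection through a late line of stage $v$ would reach it. If $z$ has level $j$, then $t(z)\le\tau_v+j$.

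For $0\le j\le2L$, let $\mathcal H_j$ be generated by $\mathcal F_v$, the lit set, the parents of lit nodes, and the parents of all stage-$v$ nodes of level at most $j$. We claim that $\mathcal H_j$ determines the run through round $\tau_v+j$.

Indeed, a node whose parent is not determined by $\mathcal H_j$ is of one of two kinds. It may be a pool node or port of a later stage, and then it cannot be exposed before round $(v+1)D$. Otherwise it is an unlit node of stage $v$ of level greater than $j$. Such a node either uses a closed line and is never exposed, or is late and has depth greater than $\tau_v+j$. Neither kind appears in the feedback through round $\tau_v+j$, so the claim follows by induction on rounds.

In particular, if $z$ has level $j$, then $\mathcal H_j$ determines whether $z$ is protected in round $t(z)$.

*Step 4: Other immunizations save little.* Call $z$ *ordinary* if it is an unlit pool node, an unlit port of a cell that is not thin, or an interior node of a late line. The lit set determines both $\mathcal G$ and the ordinary nodes. Let $W(z)$ be the number of exits of stage $v$ whose live path contains $z$. We claim that on $\mathcal G$, every ordinary node $z$ of level $j$ satisfies

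$$\mathbb E[W(z)\mid\mathcal H_j]\le2.\tag{4}$$

By Lemma 2(b), given $\mathcal H_j$, the unlit nodes above level $j$ still choose independently and uniformly among their unlit in-neighbors. There are three cases.

- Let $z\in P_\ell$. By symmetry, all unlit nodes of $P_\ell$ have the same conditional expectation of $W$. There are at least $w/2$ of them, and their values of $W$ sum to at most $w$.
- Let $z$ be a port of layer $\ell$. Its cell has at most $d$ unlit outputs, and each chooses $z$ with probability at most $1/d$. Apply the first case to these outputs after conditioning on $\mathcal H_{2\ell}$.
- Let $z$ lie on a late line. Then $W(z)=0$ unless the entry chooses this line. If it does, the entry is unlit and the first case applies.

This proves (4).

An exit that is never infected is early, or has a thin cell of stage $v$ on its live path, or has an ordinary node $z$ on its live path that is protected in round $t(z)$. Let $N_v$ be the number of selected pairs on the pools, ports and late lines of stage $v$. Distinct protected nodes need distinct pairs. By Step 3 and (4), the expected number of exits of the third kind, counted on $\mathcal G$, is at most $2\,\mathbb E[N_v\mid\mathcal F_v]$. Together with (3), this shows that whenever $v$ is dark,

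$$\mathbb E[x_v\mid\mathcal F_v]\le\frac1L+\eta+\frac1d+\frac2w\,\mathbb E[N_v\mid\mathcal F_v].\tag{5}$$

*Step 5: Summation.* Since $m\le(d+1)\,\mathrm{ind}(H)$, we have $m(1/L+\eta+1/d)\le2\,\mathrm{ind}(H)$. Thus (2) and (5) give

$$\mathbb E\sum_vx_v\le6\,\mathrm{ind}(H)+\frac2w\,\mathbb E[N].$$

The saved nodes consist of $Rw\sum_vx_v$ leaves below saved exits, at most $N$ other leaves, and at most $R$ non-leaf nodes. Adding these terms proves the lemma. ∎

### E. Proof of Lemma 5

*Proof:* Apply Fact 1 with $\Delta$ so large that $\Delta^{1-\theta}\ge(\Delta+1)^{1-2\theta}$. Let $H_0$ have $r$ vertices, and put $\gamma=A_0/r$ and $\delta=\gamma/\Delta^{1-\theta}$. If $\gamma>1$ or $\delta<1/(\Delta+1)$, then one alternative of Fact 1 is impossible, and we output a trivial instance of the other. So assume that neither holds.

Let $t$ be the largest integer with

$$d:=400t^2\Delta(\Delta+1)^t\le(\log|\psi|)^{1/2-\theta}.$$

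Then $d$ has the required order, and $t\to\infty$ as $|\psi|\to\infty$.

Sample $M=rt(\Delta+1)^t$ independent uniform tuples from $V(H_0)^t$. Join two samples if their entries in some coordinate are adjacent in $H_0$. Obtain $H$ by deleting all samples of degree greater than $d$, keeping a single sample if none would remain. Put $A=\lceil M\gamma^t/2\rceil$, and note that $M\gamma^t\ge M\delta^t\ge rt$.

Suppose that $H_0$ has an independent set $I_0$ of size $A_0$. The samples in $I_0^t$ form an independent set. With probability $1-o(1)$, there are at least $\frac34M\gamma^t$ of them. Given its own value, a sample has expected degree at most $Mt\Delta/r=d/400$, so it is deleted with probability at most $1/400$. By Markov's inequality, more than $\frac14M\gamma^t$ samples in $I_0^t$ are deleted with probability at most $0.01$. Hence $\mathrm{ind}(H)\ge A$ with probability $0.99-o(1)$.

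Suppose instead that $\mathrm{ind}(H_0)\le\delta r$. Every independent set of $H$ lies in a product of $t$ independent sets of $H_0$, and there are at most $2^{rt}$ such products. Each contains at most $M\delta^t$ samples in expectation. By the Chernoff bound, it contains $6M\delta^t$ or more with probability at most $2^{-6M\delta^t}\le2^{-6rt}$. So with probability $1-o(1)$, and for large $t$,

$$\mathrm{ind}(H)\le6M\delta^t\le12A(\Delta+1)^{-(1-2\theta)t}\le A/d^{1-3\theta}.$$

The overall success probability is at least $\frac23(0.99-o(1))\ge0.65$. ∎

### F. Proof of Theorem 1 and Corollary 1

*Proof:* Put $\theta=\varepsilon/3$, and apply Lemma 5 to a formula $\psi$. Since $\log L=O(d^2\log^2d)=o(\log|\psi|)$, the network $G(H)$ can be built in polynomial time. The bounds below assume that the conclusion of Lemma 5 holds.

*Total budget.* Let $K=Aw/d$. If $\psi$ is satisfiable, Lemma 3 gives $\mathrm{OPT}^{st}\ge RwA/7$. Otherwise, Lemma 4 gives

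$$\mathrm{OPT}^{ob}\le RwA\Big(\frac7{d^{1-3\theta}}+\frac3d\Big)\le\frac{10RwA}{d^{1-3\theta}}.\tag{6}$$

*k-R budget.* Let $T_0=(m+1)D$. Take copies $c=0,\dots,T_0-1$ of $G(H)$ that share only the seed. In copy $c$, lengthen every line from the seed by $c$. Use one polynomially bounded value of $R$ that is large enough for each copy. Lemmas 3 and 4 hold for each copy, with all times shifted by $c$. Set $k=Aw/d$ and $T=2T_0$.

If $\psi$ is satisfiable, run the policy of Lemma 3 with $|I|=A$ in every copy. In round $t$ this selects at most $\sum_ck_{t-c}\le k$ pairs. Hence $\mathrm{OPT}^{st}\ge T_0RwA/7$.

If $\psi$ is unsatisfiable, consider any feasible policy. Its restriction to one copy is a randomized policy for that copy, because the other copies can be simulated with independent random bits. It selects at most $2T_0k$ pairs in total. Summing Lemma 4 over the copies gives $\mathrm{OPT}^{ob}\le13T_0RwA/d^{1-3\theta}$.

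*Deciding satisfiability.* In both settings $n\le|\psi|^{O(1)}$. The ratio between the two bounds is

$$\Omega(d^{1-3\theta})=\Omega\big((\log|\psi|)^{1/2-5\theta/2}\big)=\omega\big((\log n)^{1/2-\varepsilon}\big).$$

Let $U\ge1$ be the upper bound for the unsatisfiable case. A policy with the guarantee in Theorem 1 has value at least $4U$ in the satisfiable case, and at most $U$ otherwise. We can simulate it by sampling the parents and supplying its feedback. Each run saves between 0 and $n$ nodes, so $O(n^2)$ runs estimate its value within 1 with probability $0.99$. This decides satisfiability with probability above $0.6$, and therefore NP ⊆ BPP.

For Corollary 1, choose $\varepsilon\in(0,1/2)$ with $a+b\le1/2-\varepsilon$. Lemma 4 depends only on $\mathbb E[N]$, so the extra budget multiplies the bound in (6) by at most $(\log n)^b$. The same test then applies. ∎

### G. Proof of Proposition 1

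*Proof:* In a fixed realization, let $g(B)$ be the number of nodes saved by a set $B$ of pairs. The pair $(z,t)$ saves the subtree of $z$ if $z$ has depth $t$, and saves nothing otherwise. So $g$ is a coverage function, and pairs of the same round cover disjoint sets.

In round $t$, let $B_t$ consist of the $k$ pairs of largest conditional expected marginal gain over $B_{<t}$. Let $B_t^*$ be the choice of an optimal deterministic policy. Both policies receive the same feedback, so $B_t^*$ is determined by greedy's history. The conditional expected marginal gain of $B_t$ is therefore at least that of $B_t^*$. By monotonicity and submodularity,

$$\mathrm{OPT}^{cf}\le f(\pi)+\sum_t\mathbb E\big[g(B_{<t}\cup B_t^*)-g(B_{<t})\big]\le2f(\pi).$$

To estimate the gains before round $t$, sample the unrevealed parents independently, each conditioned to avoid the nodes of depth at most $t-2$. Polynomially many samples make the expected absolute error of each estimate at most $\varepsilon/n^2$. At most $n^2$ pairs matter, so the errors add at most $\varepsilon$ to the right side. ∎

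### H. Proof of Theorem 2

*Proof:* Let $J$ be a large integer, and put $\delta=1/J$, $w=J^8$, $K=2w$ and $T_j=J+1+2j$. Take one seed and pools $P_0,\dots,P_J$ of $w$ nodes each.

- Each node of $P_0$ has $J$ lines from the seed, of lengths $2,\dots,J+1$.
- For $j\ge1$, each node of $P_j$ has one line of length $T_j$ from the seed. It also has an edge of weight $(1-\delta)/w$ from every node of $P_{j-1}$.
- The last edge of each line has weight $\delta$, and its other edges have weight 1.
- Each node of $P_J$ points with weight 1 to $R$ private leaves, where $R$ is the number of non-leaf nodes.

Then $n=J^{O(1)}$. Depths in $P_j$ are at most $T_j$. For $j\ge1$, depth $T_j$ occurs exactly at the nodes that choose their own line. More generally, the depth of a node of $P_j$ determines the pool and the length of the line that its live path uses.

*Counterfactual feedback.* For each $j\ge1$, select for round $T_j$ all nodes of $P_j$ that have not yet been revealed, while the budget lasts. These are the nodes that chose their own line. Their total number is binomial with mean $w$, so it exceeds $K$ with probability at most $1/w$. The live path of a node of $P_J$ contains such a node with probability $1-(1-\delta)^J\ge1-1/e$. Hence $\mathrm{OPT}^{cf}\ge Rw/2$.

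*Outbreak feedback.* Fix a policy. Let $z_j$ be the fraction of $P_j$ that is never infected, with $z_{-1}=0$. Since $K\le R$, we have $f(\pi)\le R(w\,\mathbb E[z_J]+2)$. We show that $\mathbb E[z_J]=O(\sqrt\delta)$.

We may assume that the policy never blocks the interior of a line. It can instead protect the line's endpoint in the round when the line delivers. This infects the same pool nodes and lets it reconstruct its original feedback.

Let $\rho_j(t)$ be the total weight of the in-edges of a node of $P_j$ whose tails are uninfected after round $t-1$. This value is the same for all nodes of $P_j$. Let $u_j(t)$ be the fraction of $P_j$ not exposed by round $t$. Given the history through round $t-1$, the unexposed nodes of $P_j$ are exposed in round $t$ independently, each with probability $1-\rho_j(t)/\rho_j(t-1)$.

For $t<T_j$ we have $\rho_j(t)\ge\delta$. On this range, $u_j(t)/\rho_j(t)$ is an average of $w$ pairwise uncorrelated martingales, each with mean 1 and values in $[0,J]$. Its variance is thus at most $J/w$.

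Let $\mathcal E$ be the event that the following statements hold for all $j$.

1. $|u_j(t)-\rho_j(t)|\le\delta^2$ for all $t<T_j$.
2. If $j\ge1$, at least $(\delta-\delta^2)w$ nodes of $P_j$ choose their own line.
3. Each depth is taken by at most $2\delta w$ nodes of $P_j$.

Statement 1 fails with probability $O(J^6/w)$ by Doob's inequality. Statement 2 fails with probability $O(J^4/w)$ by Chebyshev's inequality. For statement 3, the fraction of nodes fed by lines of a given pool and length starts with mean $\delta$ and variance at most $1/w$. Each further pool multiplies its mean by $1-\delta$ and adds at most $1/w$ to its variance. Chebyshev's inequality and a union bound give failure probability $O(J^5/w)$. Thus $\Pr[\mathcal E]=1-O(\delta)$.

Call a selected pair a *hit* if its node is exposed in its round, and let $H_j$ count the hits in $P_j$. For $j\ge1$ we have $\rho_j(T_j-1)=\delta+(1-\delta)z_{j-1}$. So on $\mathcal E$, statements 1 and 2 give

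$$z_j\le z_{j-1}+2\delta^2+H_j/w.\tag{7}$$

This also holds for $j=0$, since every node of $P_0$ is exposed.

Call a pair $(z,t)$ with $z\in P_j$ *informed* if $\rho_j(t-1)\le\sqrt\delta$. An uninformed pair in a round with $\rho_j(t-1)-\rho_j(t)\le2\delta$ is a hit with conditional probability at most $2\sqrt\delta$. This condition on the round is known before the round, and by statement 3 it always holds on $\mathcal E$. Hence the number $X$ of uninformed hits satisfies

$$\mathbb E[X\mathbf 1_{\mathcal E}]\le2\sqrt\delta\,K=4w\sqrt\delta .$$

Suppose that $\mathcal E$ holds and that some hit is informed. Let $P_j$ be the pool of largest index with an informed hit, and let $t\le T_j$ be the first round with $\rho_j(t-1)\le\sqrt\delta$. Then $(1-\delta)z_{j-1}\le\sqrt\delta$. Moreover, $P_j$ has at most $wu_j(t-1)\le w(\sqrt\delta+\delta^2)$ informed hits. Summing (7) from $j$ to $J$ gives

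$$z_J\le O(\sqrt\delta)+X/w .$$

If no hit is informed, summing (7) from 0 gives the same bound. Therefore $\mathbb E[z_J]=O(\sqrt\delta)$, and $\mathrm{OPT}^{cf}/\mathrm{OPT}^{ob}=\Omega(\sqrt J)=n^{\Omega(1)}$. ∎
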